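\documentclass{article}

\usepackage{amsmath,amssymb}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\head}[1]{\vspace{1ex}\noindent{\bf #1}\quad}
\newcommand{\qend}{\hfill$\square$}

\begin{document}

\title{Smoothness limits for nearest neighbor regression estimators under arbitrary bounded design densities}
\author{Claude}
\date{Autonomous unpublished manuscript}



\maketitle

\begin{abstract}
We estimate the regression function of a random vector $(X,Y)\in\mathbb{R}^d\times\mathbb{R}$ from i.i.d.\ data by a $k$ nearest neighbor estimator, and study the expected $L_2$ error.
When $X$ is uniform on a cube, the optimal rate for $(p,C)$-smooth functions is known to be achieved exactly for $p\le 3/2$.
We ask how far this limit can be moved by changing the distribution of $X$ or by weighting the neighbors.
We allow every bounded density with finite second moment, every nondecreasing deterministic sequence $k=o(n)$, and signed weights whose profile is a fixed finite linear combination of nonnegative powers of the rank.
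In this setting there is always a linear regression function for which the error is not $O(n^{-\alpha})$ for any $\alpha>\max\{3/(3+d),1/2\}$.
This exponent is sharp in every dimension, so the limit is $p=\max\{3,d\}/2$.
For equal weights we find all achievable $p>1$, including the endpoints.
In particular, equal weights achieve the rate $n^{-4/(4+d)}$ for $p=2$ under some such density if and only if $d\ge5$.
\end{abstract}

\section{Introduction}
Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathbb{R}^d\times\mathbb{R}$, and let $m(x):={\bf E}(Y|X=x)$.
The quality of an estimator $m_n$ is measured by
\[R(m_n):={\bf E}\left(m_n(X)-m(X)\right)^2.\]
Write $(X_{1,x},Y_{1,x}),\dots,(X_{n,x},Y_{n,x})$ for the data ordered by Euclidean distance from $x$.
The weighted $k$-NN (nearest neighbor) estimator is
\[m_n(x)=\sum_{i=1}^kw_{k,i}Y_{i,x},\qquad\sum_{i=1}^kw_{k,i}=1.\]
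Equal weights $w_{k,i}=1/k$ give the ordinary $k$-NN estimator.

Let $p=q+r$ with an integer $q\ge0$ and $0<r\le1$.
A function on $\mathbb{R}^d$ is $(p,C)$-smooth if its partial derivatives of order $q$ are H\"older continuous with exponent $r$ and constant $C$.
We call it $p$-smooth if this holds for some $C$.
The optimal rate for such functions is $n^{-2p/(2p+d)}$ (Stone, 1982).

For $X$ uniform on $[0,1]^d$, Ayano (2011) proved that the ordinary $k$-NN estimator achieves this rate for $1<p\le3/2$.
It does not for $p>3/2$ (Gy\"orfi et al., 2002, p.96), because near the boundary of the cube the neighbors of $x$ are not centered at $x$.
This explanation suggests that $3/2$ is a peculiarity of the cube.
Pointwise expansions give the rate $n^{-4/(4+d)}$ for smooth densities, and signed weights cancel as many further bias terms as we like.
One may therefore expect the limit to disappear once the density and the weights are well chosen.

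We show that it does not.
We consider all bounded densities with finite second moment, all nondecreasing $k=o(n)$, and weights whose profile is a combination of powers; see (I)--(III) in Section 3.
For $d\le3$, none of these choices moves the limit $3/2$ at all.
For $d\ge4$, the limit can be moved to $d/2$ and no further.
Equivalently, for $d\ge3$ none of these estimators has error $O(n^{-1/2-\epsilon})$, with $\epsilon>0$, even for all linear functions.
With equal weights, the familiar rate $n^{-4/(4+d)}$ fails for some linear function under \emph{every} such density when $d\le4$.

Since nothing is assumed about the smoothness, support or positivity of the density, there is no boundary or tail at which the bias could be computed.
Moreover, a small bias gives information only where $X$ has mass, and measures close to a hyperplane or a lattice also have nearly centered neighborhoods.
The proof is therefore indirect.
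It shows that a very small bias forces the density to stay nearly constant through all scales, and then that such a density cannot be integrable.

We use the following notation.
The Euclidean norm is $|x|$, and $\vol$ is the Lebesgue measure.
$B(x,\rho)$ is the closed ball with center $x$ and radius $\rho$, and $Q(x,\rho)$ is the closed axis-parallel cube with center $x$ and side $\rho$.
The distribution of $X$ is $\mu$, and $\|\cdot\|_\mu$ is the norm of $L_2(\mu)$.
In the proofs, $c$ and $C$ are positive constants which may change from line to line.

\section{Related Work}
Weighted $k$-NN estimators and their universal consistency were studied by Stone (1977).
For rates with $p>1$, the closest results are the following.
\begin{itemize}
\item For $X$ uniform on $[0,1]^d$, $1<p\le3/2$ and $k=\lfloor n^{2p/(2p+d)}\rfloor$, equal weights give $R(m_n)=O(n^{-2p/(2p+d)})$ whenever $m$ is $p$-smooth and ${\bf Var}(Y|X)$ is bounded (Ayano, 2011).
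\item Pointwise second-order expansions are given in Mack (1981) and Biau and Devroye (2015).
In classification, with the risk restricted to a compact set, Samworth (2012) found the optimal nonnegative weights and obtained higher-order rates with signed weights.
\item For the global classification risk, Cannings et al.\ (2020) obtain the rate $n^{-4/(4+d)}$ for the ordinary rule when $d\ge5$, under smoothness and moment conditions.
They also give an example with $d=2$ whose tails limit the rate to essentially $n^{-1/2}$.
\item Zhao and Lai (2019) study the worst-case rate of $k$-NN regression over classes defined by a tail condition and by an assumed $O(\rho^2)$ bound on the bias of averages over balls of radius $\rho$.
\item Viel et al.\ (2025) control boundary effects in $k$-NN matching, where the bias is integrated before it is squared.
\end{itemize}
The lower bounds for the global risk in these works concern a particular density or the worst density of a class.
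Ours hold for each density, and thus for the best one.
Table 1 shows the outcome.

\vspace{1ex}

\begin{center}
Table 1 : the orders $p>1$ achievable under some density, assuming (I)--(III)

\vspace{1ex}

\begin{tabular}{llcc}\hline
weights & dimension & achievable & unachievable \\ \hline
equal & $d\le3$ & $p\le3/2$ & $p>3/2$ \\
equal & $d=4$ & $p<2$ & $p\ge2$ \\
equal & $d\ge5$ & $p\le2$ & $p>2$ \\ \hline
signed & $d\le3$ & $p\le3/2$ & $p>3/2$ \\
signed & $d\ge4$ & $p<d/2$ & $p>d/2$ \\ \hline
\end{tabular}
\end{center}

Several ideas in the proof come from elsewhere.
The displacement of the center of mass of a ball of prescribed mass is, up to a constant factor, the gradient of the squared distance to a measure of Chazal et al.\ (2011).
Measures whose balls are exactly centered are the symmetric measures of Mattila (1995) and Mattila and Preiss (1995); see also Jaye et al.\ (2016) and Villa (2019).
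The use of analyticity of Gaussian averages is familiar from that part of geometric measure theory.
Our sequence of half-filled cubes is in the spirit of the proof of Federer's criterion for finite perimeter (Evans and Gariepy, 1992, Section 5.11).
The upper bound uses the bias cancellation of Samworth (2012).

\section{Main Result}
We make the following assumptions.

\vspace{1ex}

(I) $X$ has a density $f$ with $f\le M<\infty$, and ${\bf E}|X|^2<\infty$.

\vspace{1ex}

(II) There is a profile $W(u)=\sum_{j=1}^Jc_ju^{q_j}$, with real $c_j$, $q_j\ge0$ and $\int_0^1W=1$, such that
\[\sum_{i=1}^k\Big|w_{k,i}-\int_{(i-1)/k}^{i/k}W(u)du\Big|=O(k^{-1/2}).\]

(III) $k=k_n$ is deterministic and nondecreasing, and $k_n/n\to0$.

\vspace{1ex}

Condition (II) covers equal, triangular and quadratic weights.
It also covers Samworth's optimal profile $(1+d/2)(1-u^{2/d})$, and the polynomials in $u^{2/d}$ or $u^{1/d}$ that cancel higher-order bias terms.

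Fix $\sigma>0$.
For $1\le l\le d$, the \emph{$l$-th linear model} is $Y=X^{(l)}+\xi$, where $X^{(l)}$ is the $l$-th coordinate and $\xi$ is independent of $X$ with mean $0$ and variance $\sigma^2$.

\head{Theorem 1}
Assume (I)--(III). There is an $l$ such that, in the $l$-th linear model,
\[\limsup_{n\to\infty}n^\alpha R(m_n)=\infty\qquad\mbox{for every }\alpha>\max\Big\{\frac3{3+d},\frac12\Big\}.\]

For $d\le3$ the exponent is sharp by Ayano's theorem. For $d\ge4$ it is sharp by the next one.

\head{Theorem 2}
Let $X$ be standard Gaussian, $1<p<d/2$ and $k=\lfloor n^{2p/(2p+d)}\rfloor$.
Assume (II) with $\int_0^1W(u)u^{2j/d}du=0$ for all integers $1\le j<p/2$.
If $m$ is $p$-smooth and ${\bf Var}(Y|X)$ is bounded, then $R(m_n)=O(n^{-2p/(2p+d)})$.

\vspace{1ex}

Such a $W$ exists among the polynomials in $u^{2/d}$, because the functions $u^{2j/d}$ are linearly independent. For $p\le2$ we may take $W=1$.

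We call $p$ \emph{achievable} if a density, weights and $k_n$ satisfying (I)--(III) can be chosen so that $R(m_n)=O(n^{-2p/(2p+d)})$ whenever $m$ is $p$-smooth and ${\bf Var}(Y|X)$ is bounded.
The constant may depend on the distribution of $(X,Y)$.

\head{Theorem 3}
Let $p>1$.

(a) $p$ is achievable if $p\le3/2$ or $p<d/2$. It is not achievable if $p>\max\{3,d\}/2$.

(b) $p$ is achievable with equal weights if and only if
\[p\le3/2\quad(d\le3),\qquad p<2\quad(d=4),\qquad p\le2\quad(d\ge5).\]

In all the negative cases, the rate already fails in one of the linear models.

\vspace{1ex}

We do not decide the endpoint $p=d/2$, $d\ge4$, for general weights.
The theorems do not cover a $k$ that depends on $x$ or on the data, nor weights outside (II), such as those of bagging.

\section{Proof of Theorem 1}

\subsection{Reduction to the centers of mass of balls}
For $0<u\le1/2$, let $r(x,u)$ be the smallest radius with $\mu(B(x,r(x,u)))=u$, and call this ball $B_u(x)$.
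The function $r$ is nondecreasing in $u$ and $1$-Lipschitz in $x$, and $cu^{1/d}\le r(x,u)\le|x|+C$.

Let $\Lambda$ be the finite signed measure on $(0,1]$ with $W(u)=\Lambda([u,1])$. Put
\[A_um(x):=\frac1u\int_{B_u(x)}(m(y)-m(x))d\mu(y),\qquad T_tm(x):=\int vA_{vt}m(x)\,d\Lambda(v).\]
Given $X_1,\dots,X_n$, the bias of $m_n(x)$ is $S(x):=\sum_{i\le k}w_{k,i}(m(X_{i,x})-m(x))$.

\head{Claim 1}
Suppose $|m(y)|\le C(1+|y|)^q$ with $q\ge0$, and $t=k/n\le1/4$.
Let $\Omega_x$ be the event that $B_{1/2}(x)$ contains at least $k$ of the $X_i$. Then ${\bf P}(\Omega_x^c)\le e^{-n/8}$ and
\[{\bf E}\left[(S(x)-T_tm(x))^21_{\Omega_x}\right]\le C(1+|x|)^{2q}/k.\]
(The proof is in Appendix A.)

\vspace{1ex}

Let $V(x,u):=\int_{B_u(x)}(y-x)d\mu(y)$.
For $v\le u$ we have $|V(x,u)-V(x,v)|\le r(x,u)(u-v)$.
So $\beta:=\partial V/\partial u$ exists for almost all $u$, and $|\beta|\le r$.
Applying $T_t$ to the $d$ coordinate functions gives the vector
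\[b(x,t):=\frac1t\int V(x,vt)d\Lambda(v)=\int_0^1W(v)\beta(x,vt)dv.\]

Suppose that $0<\alpha<1$ and $R(m_n)=O(n^{-\alpha})$ in all $d$ linear models. We show that then
\begin{equation}
\|b(\cdot,t)\|_\mu=O(t^a)\quad(t\to0),\qquad a=\frac{\alpha}{2(1-\alpha)}.\label{small}
\end{equation}
Put $t_n=k_n/n$. We have $R(m_n)=\sigma^2\sum_iw_{k,i}^2+{\bf E}\|S\|_\mu^2$ and $\sum_iw_{k,i}^2\ge1/k$.
Hence $1/k_n\le Cn^{-\alpha}$, which implies $n^{-\alpha}\le Ct_n^{2a}$.
By Claim 1, $\|b(\cdot,t_n)\|_\mu^2\le Cn^{-\alpha}$.

Given a small $t$, let $n$ be the first index with $t_n\le t$.
By (III), $t<t_{n-1}\le t_nn/(n-1)$.
The Lipschitz bound for $V$ gives $\|b(\cdot,t)-b(\cdot,t_n)\|_\mu\le C(t-t_n)/t\le C/n$.
This proves (\ref{small}).

If Theorem 1 were false, (\ref{small}) would therefore hold with some
\[a>a_d:=\frac{\max\{3,d\}}{2d}.\]
We will show that this is impossible.

\subsection{Centered balls make the smoothed density constant}
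This subsection does not use (\ref{small}).
For functions of $t$, let $D=t\,\partial/\partial t$ and $I_qh(t)=\int_0^1v^qh(vt)dv$.
The operators $I_q$ commute, and $(D+1+q)I_q$ is the identity. Define
\[g:=I_{q_1}\cdots I_{q_J}I_0\beta,\qquad g^*(x,t):=\sup_{u\le t}|g(x,u)|.\]
Since $V/t=I_0\beta$ and $b=\sum_jc_jI_{q_j}\beta$, we have
\begin{equation}
\frac Vt=\prod_{j=1}^J(D+1+q_j)\,g,\qquad I_0b=P(D)g,\qquad|D^ig|\le Cr\quad(0\le i\le J+1).\label{ode}
\end{equation}
Here $P(z)=\sum_jc_j\prod_{i\ne j}(z+1+q_i)$, and $P(0)\neq0$ because $\int_0^1W=1$.
The function $D^Jg$ is locally Lipschitz in $t$, and $D^{J+1}g$ is understood almost everywhere.

The Gaussian average of the density is
\[\theta(x,\rho):=\pi^{-d/2}\rho^{-d}\int e^{-|y-x|^2/\rho^2}d\mu(y)\le M.\]
At Lebesgue points of $f$ it tends to $f(x)$ as $\rho\to0$.

Let $\lambda>0$ and $0<\kappa,\eta\le1/2$. We say that $(x,\rho)$ is \emph{balanced} if, with $t=\lambda\rho^d$,
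\[\vol\{y\in B(x,\rho/\kappa)\;|\;g^*(y,t^{1-\eta})\le t^\eta\rho\}\ge\kappa\rho^d.\]
We say that $(x,\rho)$ is \emph{thick} if
\[\vol\{y\in B(x,\rho/\kappa)\;|\;f(y)\ge\lambda/4\}\ge2\kappa\rho^d.\]

\head{Claim 2}
There are $\gamma,t_*>0$, depending only on $d,W,\kappa,\eta$, such that the following hold when $t=\lambda\rho^d\le t_*$.

(a) If $(x,\rho)$ is balanced and $\theta(x,\rho)\le2\lambda$, then
\[|\theta(y,s)-\theta(x,\rho)|\le t^\gamma\lambda\qquad(|y-x|\le\rho/\kappa,\;\kappa\rho\le s\le\rho).\]

(b) Let $3\lambda/4\le\theta(x,\rho)\le3\lambda/2$ and $0\le\rho'<\rho$.
Suppose that $(x,s)$ is balanced for each $s\in(\rho',\rho]$ such that $\theta(x,\cdot)\ge\lambda/2$ on $[s,\rho]$.
Then
\[|\theta(x,s)-\theta(x,\rho)|\le t^\gamma\lambda\le\lambda/4\qquad(\rho'<s\le\rho).\]
In particular, if $\rho'=0$ and $x$ is a Lebesgue point, then $f(x)\ge\lambda/2$.

\noindent(The proof is in Appendix B.)

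\vspace{1ex}

It is essential that $\gamma$ and $t_*$ do not depend on $\lambda$.

Since $f\le M$, for each $\lambda>0$ there is $\kappa_\lambda>0$ such that
\begin{equation}
\theta(x,\rho)\ge\lambda/2\quad\Longrightarrow\quad(x,\rho)\mbox{ is thick with }\kappa=\kappa_\lambda.\label{thick}
\end{equation}
Indeed, $\{f<\lambda/4\}$ contributes at most $\lambda/4$ to $\theta$.
If $(x,\rho)$ is not thick, the rest contributes at most $2\kappa M+M\int_{|z|>1/\kappa}e^{-|z|^2}dz$, which is less than $\lambda/4$ for small $\kappa$.

Next we write $g$ as a gradient.
The quantity $\int_0^ur(x,v)^2dv=\int_{B_u(x)}|y-x|^2d\mu(y)$ is the minimum of $\int_Z|y-x|^2d\mu(y)$ over all sets with $\mu(Z)=u$.
It is locally Lipschitz in $x$, and by minimality its gradient is $-2V(x,u)$ wherever it exists.
Hence $\Gamma:=I_{q_1}\cdots I_{q_J}I_0(r^2)$ satisfies
\begin{equation}
\nabla\Gamma=-2g\quad\mbox{a.e.},\qquad|g|^2\le\Gamma,\qquad\Gamma(x,t)\ge c\,r(x,t/2)^2.\label{grad}
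\end{equation}
The second relation is the Cauchy--Schwarz inequality.
There is also $c_*>0$ such that, at every Lebesgue point,
\begin{equation}
t^{-2/d}\Gamma(x,t)\to c_*f(x)^{-2/d}\in(0,\infty]\qquad(t\to0).\label{limit}
\end{equation}
The next claim lets us pass from $\mu$ to the Lebesgue measure.

\head{Claim 3}
Let $\tau>0$, and suppose $\|g^*(\cdot,t)\|_\mu=O(t^{(1+\tau')/d})$ for all $\tau'<\tau$.
There is $c_0>0$, depending only on $d$ and $W$, such that for each $K>0$,
\[\vol\{x\;|\;\Gamma(x,t)\le Kt^{2/d},\;f(x)<c_0K^{-d/2}\}=o(t^{\tau/d}).\]
(The proof is in Appendix C.)

\subsection{Where the balls are centered}
From now on we assume (\ref{small}) with $a>a_d$.
After decreasing $a$, we may assume that it is not the real part of a zero of $P$, and that $a<2/d$ if $d\le3$.
Signed weights can cancel a part of $g$. The next claim bounds that part.

\head{Claim 4}
There is a function $E(y,t)\ge0$, nondecreasing in $t$, with $\|E(\cdot,t)\|_\mu=O(t^a)$, such that for $\mu$-almost all $y$ and all $0<u\le U\le1/2$,
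\[g^*(y,u)\le E(y,U)+C(u/U)^{7/(4d)}r(y,U).\]
For $d\le3$ the last term can be omitted.

\noindent(The proof is in Appendix D.)

\vspace{1ex}

Fix $0<\delta<1/4$ with $2a(1-3\delta)>2a_d+3\delta$. Put
\[\eta:=\delta/(20d),\qquad\ell:=\min\{d-1,2\},\]
so that $2a_d=1+(2-\ell)/d$. Let
\[H(y):=\sup\left\{t^{-2a_d-3\delta}E(y,t^{1-3\delta})^2\;|\;0<t^{1-3\delta}\le1/2\right\}.\]
Summing over dyadic ranges of $t$ shows that $d\nu:=Hd\mu$ is a finite measure. Define
\[N(x):=1+\sup_{\rho>0}\rho^{-\ell}\nu(B(x,\rho)).\]
The points where $N$ is large are too few to separate a cube, in the following sense.

\head{Claim 5}
There are $\epsilon_0>0$ and $K_0\ge2$, depending only on $d$, such that (a) and (b) hold for every cube $Q=Q(x,\rho)$.

(a) The set $\{y\in Q\;|\;N(y)>K_0N(x)\}$ has volume at most $\rho^d/8$. It can be covered by balls with radii $s_i$ such that $\sum_is_i^{d-1}\le\epsilon_0\rho^{d-1}$.

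(b) Let $\psi$ be continuous on $Q$, and let $\{\psi\ge1/2\}$ and $\{\psi\le1/2\}$ both have volume at least $\rho^d/4$. Then $\{\psi=1/2\}$ cannot be covered by balls with $\sum_is_i^{d-1}\le2\epsilon_0\rho^{d-1}$.

(c) $N$ is bounded on almost every line parallel to the first axis.

\noindent(The proof is in Appendix E.)

\vspace{1ex}

With $t=\lambda\rho^d$, we say that $(y,\rho)$ is \emph{surrounded} if either $d\le3$, or
\[r(y,U)\le(2+\sqrt d)\,\rho\,(U/t)^{3/(2d)}\quad\mbox{for some }U\in[t^{1-\delta},t^{1-3\delta}].\]

\head{Claim 6}
Fix $\kappa$. Let $\lambda\le M$, and let $t=\lambda\rho^d$ be below a threshold which does not depend on $\lambda$ or $y$.
If $(y,\rho)$ is thick and surrounded and $N(y)\le K_0t^{-\delta/2}$, then $(y,\rho)$ is balanced.

\vspace{1ex}

To prove this, let $Z:=\{z\in B(y,\rho/\kappa)\;|\;E(z,t^{1-3\delta})>t^\delta\rho\}$. On $Z$,
\[H\ge t^{-2a_d-\delta}\rho^2=\lambda^{-(2-\ell)/d}t^{-1-\delta}\rho^\ell\ge ct^{-1-\delta}\rho^\ell.\]
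Thus $\mu(Z)\le Ct^{1+\delta}N(y)\le Ct^{1+\delta/2}$, and so
\[\vol(Z\cap\{f\ge\lambda/4\})\le Ct^{\delta/2}\rho^d\le\kappa\rho^d.\]
By thickness, the remaining points $z\in B(y,\rho/\kappa)$ with $f(z)\ge\lambda/4$ have volume at least $\kappa\rho^d$.
At almost all of them, Claim 4 and $r(z,U)\le r(y,U)+\rho/\kappa$ give
\[g^*(z,t^{1-\eta})\le t^\delta\rho+Ct^{(\delta-7\eta)/(4d)}\rho\le t^\eta\rho,\]
because $(\delta-7\eta)/(4d)\ge3\eta$. This proves Claim 6.

\subsection{A half-filled cube}
Let $\chi(v):=\min\{1,\max\{0,4v-1\}\}$ and
\[\phi_\lambda(x,\rho):=\rho^{-d}\int_{Q(x,\rho)}\chi(f(y)/\lambda)dy.\]
Since $\chi(v)\le2v$ for $v\ge0$,
\begin{equation}
\mu(Q(x,\rho))\ge\tfrac12\lambda\rho^d\phi_\lambda(x,\rho).\label{mass}
\end{equation}
We show that there are $x_0,\rho_0$ and $\lambda\le M$, with $t_0=\lambda\rho_0^d$ as small as we like, such that
\begin{equation}
\theta(x_0,\rho_0)=\lambda,\qquad\phi_\lambda(x_0,\rho_0)=1/2,\qquad N(x_0)\le t_0^{-\delta/2},\label{start}
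\end{equation}
and, if $d\ge4$,
\begin{equation}
r(x_0,U_0)\le2\rho_0(U_0/t_0)^{3/(2d)},\qquad U_0:=t_0^{1-\delta}.\label{start2}
\end{equation}

The function $\rho^d\theta(x,\rho)$ increases strictly in $\rho$ from $0$ to $\pi^{-d/2}$.
For $t<\pi^{-d/2}e^{-4d}$, let $\rho_t(x)$ be the radius at which it equals $t$. Put
\[\lambda_t(x):=\theta(x,\rho_t(x)),\qquad\Phi_t(x):=\phi_{\lambda_t(x)}(x,\rho_t(x)).\]
Then $\Phi_t$ is continuous, and $\Phi_t(x)\to1$ as $t\to0$ at each Lebesgue point with $f(x)>0$.

For fixed $t$ the set $\{\Phi_t\ge1/2\}$ is bounded.
Indeed, for $\rho=|x|/(2\sqrt d)$ we have $\rho^d\theta(x,\rho)\to\pi^{-d/2}e^{-4d}$ as $|x|\to\infty$.
So $Q(x,\rho_t(x))\subset B(x,|x|/4)$ for large $|x|$, and $\Phi_t(x)\to0$ by (\ref{mass}).

By Egorov's theorem, $\Phi_{2^{-j}}\to1$ uniformly on a subset of $\{f>0\}$ of positive volume.
By Claim 5(c), this subset has a density point $x_*$ lying on a line on which $N\le N_*<\infty$.
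Take a small $t=2^{-j}$ and put
\[U=t^{1-\delta},\qquad Q_x:=Q\big(x,r(x,U)/(2\sqrt d)\big).\]
The fraction of $Q_x$ occupied by $\{\Phi_t\ge1/2\}$ is continuous in $x$.
It exceeds $1/2$ at $x_*$, and it is $0$ for large $|x|$.
So it equals $1/2$ at some point $x'$ of the line. Put $R=r(x',U)$ and $s=R(t/U)^{3/(2d)}$.

Suppose $d\ge4$, and consider the points $y\in Q_{x'}$ with $\Phi_t(y)=1/2$ and $\rho_t(y)<s$.
For such $y$, the ball $B(y,\sqrt d\,s)$ lies in $B(x',R)$ and has mass at least $t/4$, by (\ref{mass}).
A maximal disjoint family of these balls has at most $4U/t$ members, and the doubled balls cover all such $y$.
The sum of the $(d-1)$-th powers of their radii is at most
\[C(U/t)^{(3-d)/(2d)}R^{d-1}=o(R^{d-1}).\]

By Claim 5(a) and (b), there is therefore $x_0\in Q_{x'}$ with $\Phi_t(x_0)=1/2$ and $N(x_0)\le K_0N_*$, and with $\rho_t(x_0)\ge s$ if $d\ge4$.
Also $r(x_0,U)\le2R$.
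So (\ref{start}) and (\ref{start2}) hold with $\rho_0=\rho_t(x_0)$ and $\lambda=\lambda_t(x_0)$.

\subsection{Descent to smaller half-filled cubes}
Choose $K\ge2$ with $K^{d\delta/2}\ge K_0$.
Let $C_d$ be the overlap constant in Besicovitch's covering theorem for cubes, and put
\[\epsilon_1:=2^{-d-3}/C_d,\qquad\kappa:=\min\{1/K,\epsilon_1/2,1/\sqrt d\}.\]
None of these constants depends on $\lambda$, and neither do the thresholds in Claims 2 and 6.
So we can now fix $x_0,\rho_0,\lambda$ with $t_0$ sufficiently small. Write $\phi=\phi_\lambda$.

We construct cubes $Q_j=Q(x_j,\rho_j)$, with $t_j=\lambda\rho_j^d$, such that for $j\ge1$,
\begin{equation}
x_j\in Q_{j-1},\qquad\rho_j\le\rho_{j-1}/K,\qquad\phi(x_j,\rho_j)=1/2,\qquad N(x_j)\le t_j^{-\delta/2},\label{ind1}
\end{equation}
\begin{equation}
|\theta(x_j,s)-\theta(x_{j-1},\rho_{j-1})|\le2t_{j-1}^\gamma\lambda\qquad(\rho_j\le s\le\rho_{j-1}).\label{ind2}
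\end{equation}
Suppose $Q_0,\dots,Q_j$ are given.
The errors in (\ref{ind2}) are dominated by a geometric series, so all the values of $\theta$ that occur there lie in $[0.9\lambda,1.1\lambda]$.

\head{Claim 7}
If $y\in Q_j$, $\rho\le\rho_j$ and $\theta(y,\cdot)\ge\lambda/2$ on $[\rho,\rho_j]$, then $(y,\rho)$ is surrounded.

\noindent(The proof is in Appendix F.)

\vspace{1ex}

Any pair with $\phi(y,\rho)\ge\epsilon_1$ is thick.
By Claims 6 and 7, $(x_j,\rho_j)$ is balanced. Put $\bar\rho=\rho_j/K$. Claim 2(a) gives
\begin{equation}
|\theta(y,s)-\theta(x_j,\rho_j)|\le t_j^\gamma\lambda\qquad(y\in Q_j,\;\bar\rho\le s\le\rho_j).\label{top}
\end{equation}

Call $y\in Q_j$ \emph{good} if $N(y)\le K_0N(x_j)$.
Let $y$ be good and $0<\rho\le\bar\rho$.
By Claims 6 and 7 we may apply Claim 2(b) at $(y,\bar\rho)$ in the following situation, and with (\ref{top}) we obtain
\begin{equation}
\phi(y,\cdot)\ge\epsilon_1\mbox{ on }[\rho,\bar\rho]\quad\Longrightarrow\quad|\theta(y,\cdot)-\theta(x_j,\rho_j)|\le2t_j^\gamma\lambda\mbox{ on }[\rho,\rho_j].\label{down}
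\end{equation}
It is thus enough to find a good $y$ and $\rho\le\bar\rho$ with $\phi(y,\rho)=1/2$ and $\phi(y,\cdot)\ge\epsilon_1$ on $[\rho,\bar\rho]$.
Then $(x_{j+1},\rho_{j+1})=(y,\rho)$ satisfies (\ref{ind2}), and it satisfies (\ref{ind1}) by the choice of $K$.

Suppose there is no such pair.
Let $T$ be the set of good Lebesgue points with $\phi(y,\cdot)\ge\epsilon_1$ on $(0,\bar\rho]$.
For $y\in T$, (\ref{down}) gives $f(y)\ge\lambda/2$.
Hence $\chi(f(y)/\lambda)=1$, and $\phi(y,\rho)\to1$ as $\rho\to0$.
Since $\phi(y,\cdot)$ does not take the value $1/2$ on $(0,\bar\rho]$, we have $\phi(y,\bar\rho)>1/2$.
Conversely, a good Lebesgue point with $\phi(y,\bar\rho)>1/2$ belongs to $T$.
Otherwise the largest $\rho<\bar\rho$ with $\phi(y,\rho)=1/2$ would give a pair as above.

Let $Z$ be the set of $y\in Q_j$ with $\phi(y,\rho)<\epsilon_1$ for some $\rho\le\bar\rho$.
By Besicovitch's theorem, $\int_Z\chi(f/\lambda)\le\epsilon_1C_d(2\rho_j)^d=\rho_j^d/8$.
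The points that are not good have volume at most $\rho_j^d/8$, by Claim 5(a).
Since $\int_{Q_j}\chi(f/\lambda)=\rho_j^d/2$ and $\chi(f/\lambda)=1$ on $T$, we get
\[\rho_j^d/4\le\vol(T)\le\rho_j^d/2.\]
So $\{\phi(\cdot,\bar\rho)>1/2\}$ occupies between $1/4$ and $5/8$ of $Q_j$.
By Claim 5(a) and (b), some good $y$ has $\phi(y,\bar\rho)=1/2$.
Then $(y,\bar\rho)$ is a pair of the required kind, contrary to the assumption. This completes the construction.

\vspace{1ex}

Finally, $\lambda$ is fixed while $t_j\to0$.
For large $j$, Claims 2 and 6 therefore also apply with $\kappa_\lambda$ in place of $\kappa$.
Let $y\in Q_j$ be a good Lebesgue point.
By (\ref{thick}) and Claims 6 and 7, $(y,s)$ is balanced whenever $\theta(y,\cdot)\ge\lambda/2$ on $[s,\rho_j]$.
By (\ref{top}) and Claim 2(b), $f(y)\ge\lambda/2$.
Hence $\phi(x_j,\rho_j)\ge7/8$, which contradicts (\ref{ind1}). Theorem 1 is proved. \qend

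\section{Proof of Theorems 2 and 3}

\subsection{Theorem 2}
We first show that, for all $x$ and all $t\le1/2$,
\begin{equation}
|T_tm(x)|\le C(1+|x|)^{2p}(t/f(x))^{p/d}.\label{gauss}
\end{equation}
Let $\Pi$ be the Taylor polynomial of $m(x+\cdot)-m(x)$ of degree $\lceil p\rceil-1$.
Its coefficients are $O((1+|x|)^p)$, and the remainder at $y$ is $O(|y|^p)$.
For a polynomial $F$ we have $\int_{B(x,\rho)}F(y-x)d\mu(y)=f(x)\rho^d\mathcal{K}_F(\rho^2)$, where
\[\mathcal{K}_F(\rho^2):=\int_{|y|\le1}F(\rho y)e^{-\rho x\cdot y-\rho^2|y|^2/2}dy.\]
The integral is even and entire in $\rho$, so $\mathcal{K}_F$ is entire.

Let $\omega=\vol(B(0,1))$ and $\epsilon=c(1+|x|)^{-2}$.
If $c$ is small, then $|(\mathcal{K}_1(z)/\omega)^{2/d}-1|\le1/4$ for complex $|z|\le\epsilon$.
By Rouch\'e's theorem, $v=z(\mathcal{K}_1(z)/\omega)^{2/d}$ has an analytic inverse $z(v)$ on $|v|\le\epsilon/2$, with $|z(v)|\le2|v|$.
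For $v=v_u:=(u/(\omega f(x)))^{2/d}$ in this disc, $z(v_u)=r(x,u)^2$.

The function $(\mathcal{K}_\Pi/\mathcal{K}_1)(z(v))$ is analytic, vanishes at $0$, and is $O((1+|x|)^p)$.
For $v_u\le\epsilon/4$, Cauchy's estimates therefore give
\[A_um(x)=\sum_{1\le j<p/2}\gamma_j(x)u^{2j/d}+O\left((1+|x|)^p(v_u/\epsilon)^{p/2}\right)\]
for some coefficients $\gamma_j(x)$.
The sum does not contribute to $T_tm$, because
\[\int v^{1+2j/d}d\Lambda(v)=(1+2j/d)\int_0^1W(u)u^{2j/d}du=0.\]
This proves (\ref{gauss}) when $v_t\le\epsilon/4$.
When $v_t>\epsilon/4$, it follows from the bound $|T_tm(x)|\le C(1+|x|)^p$.

Since $p<d/2$, the function $(1+|x|)^{4p}f^{1-2p/d}$ is integrable. So $\|T_tm\|_\mu^2\le Ct^{2p/d}$.
By (II), $\sum_iw_{k,i}^2\le C/k$ and $\sum_i|w_{k,i}|\le C$.
Thus ${\bf E}S(x)^4\le Cn(1+|x|)^{4p}$, and so ${\bf E}[S(x)^21_{\Omega_x^c}]\le C\sqrt n\,e^{-n/16}(1+|x|)^{2p}$.
With Claim 1 we obtain
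\[R(m_n)\le C\left(1/k+(k/n)^{2p/d}\right)=O(n^{-2p/(2p+d)}).\]
\qend

\subsection{Theorem 3}
The positive statements follow from Ayano's theorem and Theorem 2.
Linear functions are $p$-smooth for $p>1$, so Theorem 1 gives the negative statement in (a), and the one in (b) for $d\le3$.

It remains to treat $W=1$ when $d\ge4$ and $p>2$, and when $d=4$ and $p=2$.
Suppose that the rate holds in all linear models. Then (\ref{small}) holds with $a=p/d\ge2/d$.
Here $g=I_0b$, so $\sup_{t/2\le u\le t}|g(x,u)|\le(2/t)\int_0^t|b(x,v)|dv$.
Summing over dyadic ranges gives $\|g^*(\cdot,t)\|_\mu=O(t^{p/d})$. Hence Claim 3 applies with $\tau=1$.

Put $h_t=\log(t^{-2/d}\Gamma(\cdot,t))$, so that $h_t\ge-C$. Fix $L>0$ and let $v_t=(L-h_t)_+$.
We apply Claim 3 with $K=e^i$ for the finitely many relevant integers $i$.
It shows that $f\ge ce^{-dh_t/2}$ on $\{h_t<L\}$, outside a set $Z_t$ of volume $o(t^{1/d})$.
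The constant $c$ does not depend on $L$.

By (\ref{grad}), $|\nabla v_t|\le2\Gamma^{-1/2}\le Ct^{-1/d}$, so $\int_{Z_t}|\nabla v_t|\to0$. Outside $Z_t$,
\[|\nabla v_t|^2\le4t^{-4/d}|g|^2e^{-2h_t}1_{\{h_t<L\}}\le Ce^{(d/2-2)L}t^{-4/d}|g|^2f.\]
By (\ref{limit}), $v_t$ converges boundedly and almost everywhere to $v:=(L-\log(c_*f^{-2/d}))_+$.
Therefore $v$ has a weak gradient, and
\[\int|\nabla v|^2dx\le Ce^{(d/2-2)L}\lim_{t\to0}t^{(2p-4)/d},\]
with $C$ independent of $L$.
The right side is $0$ if $p>2$, and it does not depend on $L$ if $d=4$.

The function $v$ is bounded and vanishes outside a set of finite volume.
By Sobolev's inequality, $\int v^{2d/(d-2)}dx$ is bounded uniformly in $L$.
This is impossible, since $v\uparrow\infty$ on $\{f>0\}$ as $L\to\infty$. \qend

\vspace{4ex}

\noindent{\bf \Large Appendix}

\appendix

\section{Proof of Claim 1}
The bound on ${\bf P}(\Omega_x^c)$ is Hoeffding's inequality.
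On $B_{1/2}(x)$ we have $|m-m(x)|\le L:=C(1+|x|)^q$.
By (II), replacing $w_{k,i}$ by $\int_{(i-1)/k}^{i/k}W$ changes $S(x)$ by $O(Lk^{-1/2})$ on $\Omega_x$.
After this replacement, $S(x)=\int S_v\,d\Lambda(v)$, where
\[S_v:=\frac1k\sum_{i=1}^k\min\{1,(vk-i+1)_+\}\,(m(X_{i,x})-m(x)).\]
Let $S_v':=k^{-1}\sum_{i=1}^n1_{\{X_i\in B_{vt}(x)\}}(m(X_i)-m(x))$.
It has mean $vA_{vt}m(x)$ and variance at most $L^2/k$.
The number $n_v$ of data points in $B_{vt}(x)$ has mean $vk$ and variance at most $k$.
On $\Omega_x$ we have $|S_v-S_v'|\le L|n_v-vk|/k$.
Minkowski's inequality with respect to $|\Lambda|$ gives the claim. \qend

\section{Proof of Claim 2}
We prove (a). By translating and scaling we may assume $x=0$ and $\rho=1$, so that $\lambda=t$.
All constants and $o(1)$ terms below depend only on $d,W,\kappa,\eta$.
Let $Z\subset B(0,1/\kappa)$ be the set in the definition of a balanced pair, so that $\vol(Z)\ge\kappa$.
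Put $\eta'=\eta/(4J+4)$.

\head{Step 1: balls around $Z$ are centered.}
Let $y\in Z$, $u\le t^{1-\eta'}$ and $r(y,u)\le t^{-\eta'}$.
On $(0,u]$ we have $|g(y,\cdot)|\le t^\eta$ and $|D^{J+1}g(y,\cdot)|\le Ct^{-\eta'}$.
We use the Landau--Kolmogorov inequality on a half-line,
\[\|h^{(i)}\|_\infty\le C\|h\|_\infty^{1-i/(J+1)}\|h^{(J+1)}\|_\infty^{i/(J+1)},\]
in the variable $\log u$.
It gives $|D^ig(y,u)|\le Ct^{3\eta'}$ for $i\le J$. By (\ref{ode}), for small $t$,
\begin{equation}
|V(y,u)|\le t^{1+\eta'}.\label{cent}
\end{equation}

\head{Step 2: there is no large mass nearby.}
For each $\epsilon\le1$, some ball of diameter $\epsilon$ meets $Z$ in a set $Z'$ of volume at least $c\epsilon^d$. Let $\bar y$ be the centroid of $Z'$.
For a unit vector $e$, the function $(y-\bar y)\cdot e$ has mean zero on $Z'$.
Its mean absolute value is at least $c\epsilon$, since a slab of width a small multiple of $\epsilon$ contains at most half of $Z'$.
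So it is at least $c'\epsilon$ somewhere on $Z'$, where $0<c'\le1$ does not depend on $\epsilon$ or $e$.

Fix $\epsilon=c'/3$.
Using an $\epsilon$-net of the unit sphere, we find $y_1,\dots,y_{n_0}\in Z'$, with $n_0\le C$, such that $\max_i(y_i-\bar y)\cdot e\ge2\epsilon^2$ for all unit vectors $e$.
Let $1\le R\le t^{-\eta'}$. If $z=\bar y+se$ with $0\le s\le R$, then for some $i$,
\[|z-y_i|^2\le s^2-4\epsilon^2s+\epsilon^2\le R^2-3\epsilon^2R.\]
Put $h(R):=\min\{\mu(B(\bar y,R)),t^{1-\eta'}\}$ and $u=h(R)/n_0$.
By the covering just found, $r(y_i,u)^2\le R^2-3\epsilon^2R$ for some $i$. If $u\ge t$, then (\ref{cent}) gives
\begin{align*}
\int_{B_u(y_i)}|z-\bar y|^2d\mu(z)&\le u(R^2-3\epsilon^2R)+2\epsilon|V(y_i,u)|+u\epsilon^2\\
&\le u\left(R^2-\tfrac32\epsilon^2R\right).
\end{align*}
By Markov's inequality, $\{z\;|\;|z-\bar y|^2\le R^2-\epsilon^2R\}$ then has mass at least $u\epsilon^2/(2R)$. Hence, in all cases,
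\[h(R)\le\max\{n_0t,\;CR\,h(R-\epsilon^2/2)\}.\]
From $\theta(0,1)\le2t$ we get $h(1)\le Ct$. Iteration gives $h(R)\le t(CR)^{CR}$.

Let $L=(\log(1/t))^{2/3}$. Then $h(3L)\le t^{1-o(1)}<t^{1-\eta'}$, and therefore
\begin{equation}
\mu(B(0,2L))\le t^{1-o(1)}.\label{growth}
\end{equation}

\head{Step 3: analytic continuation from $Z$.}
Let $\kappa\le s\le1$. By Fubini's theorem,
\[\nabla\theta(y,s)=\frac{4}{\pi^{d/2}s^{d+4}}\int_0^\infty\Big(\int_{B(y,R)}(z-y)d\mu(z)\Big)Re^{-R^2/s^2}dR.\]
Let $y\in Z$. For $R\le L$ the inner integral has norm at most $t^{1+\eta'}$, by (\ref{cent}) and (\ref{growth}). For $R>L$ its norm is at most $R$.
Since $e^{-L^2/2}=O(t^2)$, we obtain $|\nabla\theta(\cdot,s)|\le Ct^{1+\eta'}$ on $Z$.

The function $\theta(\cdot,s)$ extends to an entire function on $\mathbb{C}^d$.
On any fixed complex ball, it and its derivatives of order at most $3$ are bounded by $C\int e^{-|z|^2/2}d\mu(z)$, which is at most $t^{1-o(1)}$ by (\ref{growth}).

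Let $B=B(0,2/\kappa)$.
The Remez inequality of Brudnyi and Ganzburg (1973) states that a real polynomial $\Pi$ of degree at most $j$ satisfies
\[\sup_B|\Pi|\le\big(4d\vol(B)/\vol(Z)\big)^j\sup_Z|\Pi|.\]
Put $C_1=4d\vol(B)/\kappa$.
By Cauchy's estimates on the complex ball of radius $4C_1/\kappa$, each component of $\nabla\theta(\cdot,s)$ differs on $B$ from its Taylor polynomial of degree $j$ by at most $t^{1-o(1)}(2C_1)^{-j}$. Hence
\[\sup_B|\nabla\theta(\cdot,s)|\le CC_1^jt^{1+\eta'}+2^{-j}t^{1-o(1)}.\]
With $j=\lfloor\eta'\log(1/t)/\log(2C_1)\rfloor$, this is at most $t^{1+3\gamma}$ for some $\gamma>0$.

Interpolating with the bound on the third derivatives gives $|\Delta\theta(\cdot,s)|\le t^{1+3\gamma/2-o(1)}$ on $B(0,1/\kappa)$.
Since $\partial\theta/\partial s=(s/2)\Delta\theta$, integration in $y$ and $s$ proves (a).

\vspace{1ex}

For (b), apply (a) at the radii $\rho,\rho/2,\rho/4,\dots$ that exceed $\rho'$.
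The accumulated change of $\theta(x,\cdot)$ is at most $\lambda t^\gamma/(1-2^{-d\gamma})$, which is less than $\lambda/4$ for small $t$.
So $\theta(x,\cdot)$ stays in $[\lambda/2,2\lambda]$, and (a) applies at each step.
Decreasing $\gamma$ and $t_*$ gives (b). \qend

\section{Proof of Claim 3}
If $\Gamma(x,t)\le Kt^{2/d}$, then $r(x,t/2)\le\rho:=C\sqrt K\,t^{1/d}$ by (\ref{grad}).
Hence $\theta(x,\rho)\ge\lambda:=2c_0K^{-d/2}$, with $c_0$ depending only on $d$ and $W$.
It is enough to show that $\{\theta(\cdot,\rho)\ge\lambda,\;f<\lambda/2\}$ has volume $O(\rho^{3\tau/2})$.

For a small $\eta>0$, let $Z$ be the set of $y$ with $g^*(y,(\lambda s^d)^{1-\eta})>(\lambda s^d)^\eta s$ for some $s\le\rho$.
By Chebyshev's inequality, a dyadic range of radii near $s$ contributes $O(s^{2(1+\tau')(1-\eta)-2d\eta-2})$ to $\mu(Z)$.
Taking $\tau'$ close to $\tau$ and $\eta$ small, we get $\mu(Z)=O(\rho^{3\tau/2})$.
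So $Z':=Z\cap\{f\ge\lambda/4\}$ has volume $O(\rho^{3\tau/2})$.

Let $\rho$ be small, and let $x$ be a Lebesgue point with $\theta(x,\rho)\ge\lambda$ and $f(x)<\lambda/2$.
Then $\theta(x,\rho_1)=\lambda$ for some $\rho_1\le\rho$.
By Claim 2(b) with $\kappa=\kappa_\lambda$, there is $s\le\rho_1$ such that $\theta(x,s)\ge\lambda/2$ and $(x,s)$ is not balanced.
By (\ref{thick}) it is thick, so $\vol(Z'\cap B(x,s/\kappa))\ge\kappa s^d$.
By the Hardy--Littlewood maximal inequality, the set of these $x$ has volume at most $C\vol(Z')$. \qend

\section{Proof of Claim 4}

\head{Step 1: solving the equation $P(D)g=I_0b$.}
We show that $g=G+F$ on $0<t\le1/2$, where
\[G(x,t)=\sum_{z,j}A_{z,j}(x)t^z(\log t)^j\]
is a finite sum with $\operatorname{Re}z<a$ and $A_{z,j}\in L_2(\mu;\mathbb{C}^d)$, and where $F^*(x,t):=\sup_{u\le t}|F(x,u)|$ satisfies $\|F^*(\cdot,t)\|_\mu=O(t^a)$.

The function $I_0b$ has such a decomposition with $G=0$.
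This follows from (\ref{small}) and the bound $\sup_{t/2\le u\le t}|I_0b|\le(2/t)\int_0^t|b|dv$, by summing over dyadic ranges.

Suppose $(D-z)h=G+F$, with $\operatorname{Re}z\ne a$ and $h(\cdot,1/2)\in L_2(\mu)$.
The equation with right side $G$ has a solution of the same form as $G$.
The equation with right side $F$ has the solution
\[\int_0^t(t/v)^zF(x,v)\frac{dv}v\quad(\operatorname{Re}z<a),\qquad-\int_t^{1/2}(t/v)^zF(x,v)\frac{dv}v\quad(\operatorname{Re}z>a).\]
By Minkowski's inequality on dyadic ranges, this solution satisfies the same bound as $F$.
What remains of $h$ is $A(x)t^z$ with $A\in L_2(\mu)$.
We put it into the finite sum if $\operatorname{Re}z<a$, and into the remainder otherwise.
Removing the linear factors of $P$ one at a time gives the decomposition of $g$.

\head{Step 2: every nonzero term of $G$ has $\operatorname{Re}z\ge2/d$.}
Let $z_0$ be the smallest real part that occurs, and let $j$ be the largest power of $\log t$ that occurs with it. Then
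\begin{equation}
\frac{g(x,t)}{t^{z_0}(\log t)^j}=\sum_lA_l(x)t^{i\omega_l}+o(1)\qquad(t\to0),\label{lead}
\end{equation}
with distinct real $\omega_l$ and nonzero $A_l\in L_2(\mu)$.
This holds in $L_2(\mu)$. It also holds $\mu$-almost everywhere, since $\sum_n4^{nz_0}\|F^*(\cdot,2^{-n})\|_\mu^2<\infty$.
We will use the fact that a finite sum $\sum_l\gamma_lt^{i\omega_l}$ tends to $0$ only if all $\gamma_l=0$.

At a Lebesgue point with $f(x)>0$ we have $V(x,u)=o(u^{1+1/d})$, and so $g(x,t)=o(t^{1/d})$.
This excludes $z_0\le1/d$.

Suppose $z_0=(1+\tau)/d$ with $0<\tau<1$. Then the hypothesis of Claim 3 holds.
Let $\psi$ be smooth with compact support in $\mathbb{R}^d$, and let $\zeta$ be continuous on $[0,\infty)$ with support in $[0,K]$.
By (\ref{grad}),
\[\zeta(t^{-2/d}\Gamma)\,g=\tfrac12t^{2/d}\,\nabla\int_{t^{-2/d}\Gamma}^\infty\zeta(v)dv.\]
Integration by parts gives $\int\psi\,\zeta(t^{-2/d}\Gamma)\,g\,dx=O(t^{2/d})=o(t^{z_0})$.

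Let $0<\lambda\le c_0K^{-d/2}$.
The integrand is $O(t^{1/d})$, since $|g|^2\le\Gamma$.
So by Claim 3 the set $\{f<\lambda\}$ contributes $o(t^{z_0})$.
On $\{f\ge\lambda\}$ the Lebesgue measure is at most $\mu/\lambda$. There (\ref{limit}) and (\ref{lead}) give
\[\sum_lt^{i\omega_l}\int_{\{f\ge\lambda\}}\psi\,\zeta(c_*f^{-2/d})A_l\,dx\to0.\]
Each integral is therefore zero.
As $\psi$ and $\zeta$ are arbitrary and $\lambda$ is arbitrarily small, $A_l=0$ $\mu$-almost everywhere. This is a contradiction.

\head{Step 3: conclusion.}
If $d\le3$, then $a<2/d$. So $G=0$, and we take $E=F^*$.

In general, $G(y,\cdot)$ lies in a fixed finite-dimensional space that is invariant under dilations and spanned by functions $t^z(\log t)^j$ with $\operatorname{Re}z\ge2/d>7/(4d)$.
By the equivalence of norms on this space, and then a dilation,
\[\sup_{v\le u}|G(y,v)|\le C(u/U)^{7/(4d)}\sup_{v\le U}|G(y,v)|.\]
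The last supremum is at most $r(y,U)+F^*(y,U)$. So the claim holds with $E=CF^*$. \qend

\section{Proof of Claim 5}
(b) Choose $y,y'$ independently and uniformly in $Q$, and join them by changing one coordinate at a time.
With probability at least $1/16$ we have $\psi(y)\ge1/2\ge\psi(y')$, and then the path meets $\{\psi=1/2\}$.
Each of its $d$ segments lies on a uniformly distributed axis-parallel line through $Q$.
Such a line meets a given ball of radius $s_i$ with probability at most $(2s_i/\rho)^{d-1}$.
Every cover therefore satisfies $d\sum_i(2s_i/\rho)^{d-1}\ge1/16$, and we can take $\epsilon_0=2^{-d}/(32d)$.

(a) If $y\in Q$ and $N(y)>K_0N(x)$, there is $s$ with $\nu(B(y,s))>K_0N(x)s^\ell/2$.
If $s\ge\rho$, this ball lies in $B(x,(1+\sqrt d)s)$, which is impossible for large $K_0$. So $s<\rho$.
By Vitali's lemma, there are disjoint balls of this kind whose fivefold enlargements cover the set.
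They lie in $B(x,(1+\sqrt d)\rho)$, so their radii satisfy
\[\sum_i(s_i/\rho)^d\le\sum_i(s_i/\rho)^{d-1}\le\sum_i(s_i/\rho)^\ell\le2(1+\sqrt d)^\ell/K_0.\]
Both assertions follow for large $K_0$.

(c) For $d=1$, $N$ is a finite constant.
For $d\ge2$ and large $L$, Vitali's lemma covers $\{N>L\}$ by balls with $\sum_is_i^\ell\le C\nu(\mathbb{R}^d)/L$.
Since $1\le\ell\le d-1$, the $(d-1)$-dimensional volume of their projection along the first axis tends to $0$ as $L\to\infty$. \qend

\section{Proof of Claim 7}
Let $d\ge4$ and $t=\lambda\rho^d\le t_0$.
By (\ref{ind1}), $|y-x_i|\le\sqrt d\,\rho_i$ for $0\le i\le j$.

Suppose first that $U_0\le t^{1-3\delta}$. Then $U_0\in[t^{1-\delta},t^{1-3\delta}]$, and (\ref{start2}) gives
\[r(y,U_0)\le(2+\sqrt d)\rho_0(U_0/t_0)^{3/(2d)}\le(2+\sqrt d)\rho\,(U_0/t)^{3/(2d)}.\]

Suppose next that $t^{1-3\delta}<U_0=t_0^{1-\delta}$.
Then $t^{1-2\delta}\le t_0$, because $(1-\delta)(1-2\delta)\ge1-3\delta$.
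Put $U=t^{1-\delta}$, and define $s$ by $\lambda s^d=4U$. For small $t_0$ we have $\rho\le s\le\rho_0$.
Let $y'=y$ if $s\le\rho_j$. Otherwise let $y'=x_i$, where $\rho_i<s\le\rho_{i-1}$.
In both cases $|y-y'|\le\sqrt d\,s$ and $\theta(y',s)\ge\lambda/2$.

It follows that $\int e^{-|z-y'|^2/s^2}d\mu(z)\ge2U$.
The part of this integral outside $B(y',s\sqrt{\log(1/U)})$ is at most $U$, so that ball has mass at least $U$.
Since $U/t=t^{-\delta}$, for small $t_0$ we get
\[r(y,U)\le C\rho\,(U/t)^{1/d}\sqrt{\log(1/t)}\le\rho\,(U/t)^{3/(2d)}.\]
\qend

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ayano, T. (2011). Rates of convergence for nearest neighbor estimators with the smoother regression function. arXiv:1102.5633.
\item Biau, G. and Devroye, L. (2015). \emph{Lectures on the Nearest Neighbor Method}. Springer.
\item Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7.
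\item Cannings, T. I., Berrett, T. B. and Samworth, R. J. (2020). Local nearest neighbour classification with applications to semi-supervised learning. \emph{Ann. Statist.} 48.
\item Chazal, F., Cohen-Steiner, D. and M\'erigot, Q. (2011). Geometric inference for probability measures. \emph{Found. Comput. Math.} 11.
\item Evans, L. C. and Gariepy, R. F. (1992). \emph{Measure Theory and Fine Properties of Functions}. CRC Press.
\item Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\item Jaye, B., Nazarov, F. and Tolsa, X. (2016). The measures with an associated square function operator bounded in $L^2$. arXiv:1612.04754.
\item Mack, Y. P. (1981). Local properties of $k$-NN regression estimates. \emph{SIAM J. Algebraic Discrete Methods} 2.
\item Mattila, P. (1995). Cauchy singular integrals and rectifiability of measures in the plane. \emph{Adv. Math.} 115.
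\item Mattila, P. and Preiss, D. (1995). Rectifiable measures in $\mathbb{R}^n$ and existence of principal values for singular integrals. \emph{J. London Math. Soc.} 52.
\item Samworth, R. J. (2012). Optimal weighted nearest neighbour classifiers. \emph{Ann. Statist.} 40.
\item Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10.
\item Viel, S., Truquet, L. and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.
\item Villa, M. (2019). A square function involving the center of mass and rectifiability. arXiv:1910.13747.
\item Zhao, P. and Lai, L. (2019). Minimax rate optimal adaptive nearest neighbor classification and regression. arXiv:1910.10513.
\end{list}

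\end{document}
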